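# The Number of Convex Subproblems Needed to Solve a Strongly Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic methods for a variational inequality whose mapping $s$ is known, continuously differentiable and strongly monotone on a convex body. The feasible set, an unknown convex subset of that body, is accessed only by minimizing convex functions over it. This covers the subproblems of the descent framework of Wu, Florian and Marcotte. We attach to $s$ an index $h$, computed from the singular values of the normalized skew part of its Jacobian. If $h$ exceeds an absolute constant, then for every method there is a feasible set on which the error after $k$ subproblems is at least a constant times $\exp(-Ck/h)$, for all $k$. Conversely, we give a method whose error is $O(\exp(-ck/(1+h)))$ on every feasible set. The constants $c$ and $C$ are absolute, and only subproblems are counted. For every asymmetric affine mapping in dimension at least three, no method converges superlinearly on all feasible sets.

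**Keywords:** Variational Inequality Problem, Descent Methods, Oracle Complexity, Lower Bounds.

**Résumé**

Nous étudions les méthodes déterministes qui traitent une inégalité variationnelle fortement monotone, d'opérateur connu et de classe $C^1$, en minimisant des fonctions convexes sur un domaine inconnu. Un indice $h$ mesure l'asymétrie du jacobien. Dès que $h$ dépasse une constante absolue, le nombre optimal de sous-problèmes par chiffre de précision est, asymptotiquement et pour le pire domaine, de l'ordre de $h$.

## 1 Introduction

Given a compact convex set $\Omega\subset R^m$ and a mapping $s$, we seek $v^*\in\Omega$ such that

$$(VIP)\qquad s(v^*)^T(u-v^*)\ge 0\quad\text{for all } u\in\Omega. \tag{1}$$

When $\nabla s$ is symmetric and positive definite, (1) is a single convex program. In the asymmetric case it is customary to solve a sequence of convex programs (Dafermos, 1983, Fukushima, 1992). Wu, Florian and Marcotte (1990) brought many such methods into one framework, built on the subproblem

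$$\min_{u\in\Omega}\; s(v)^T(u-v)+\frac1\alpha\,\phi(u,v), \tag{2}$$

where $\phi(\cdot,v)$ is strictly convex. Their inexact variant solves (2) through linear programs over $\Omega$. The set enters these methods only through such subproblems. We ask how much can be gained from the freedom left in the choice of $\phi$, of $\alpha$ and of the update.

Two kinds of upper bounds are known for strongly monotone problems. Projection methods with extrapolation gain a digit of accuracy in a number of steps proportional to the condition number (Nesterov and Scrimali, 2011). Cutting plane methods do so in a number of steps proportional to the dimension (Magnanti and Perakis, 1995; for fixed points, Huang, Khachiyan and Sikorski, 1999). Methods restricted to linear subproblems are studied by Juditsky and Nemirovski (2016) and Hough (2026). For unconstrained linear systems, the role of the spectrum of the skew part relative to the symmetric part is classical (Widlund, 1978).

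The closest lower bounds are those of Ouyang and Xu (2021), Zhang, Hong and Zhang (2022) and Park and Ryu (2022). They use first-order, proximal or fixed point oracles, specially constructed operators, and a dimension that grows with the number of iterations. The fixed-dimension bounds of Nemirovski and Yudin (1983) concern convex minimization with local oracles. These results do not apply when $s$ is given and an arbitrary convex program over $\Omega$ costs one step.

In this paper we determine the best linear rate in this model, mapping by mapping and in fixed dimension. Let $\kappa_1(v)\ge\dots\ge\kappa_m(v)$ be the singular values of $S^{-1/2}KS^{-1/2}$, where $S$ and $K$ are the symmetric and skew parts of $\nabla s(v)$. Define

$$h=\max_{v\in U}\;\max_{1\le j\le m}\;\min\{j,\kappa_j(v)\}, \tag{3}$$

where $U$ is a known convex body containing $\Omega$. The inner maximum is formed like Hirsch's citation index.

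For continuously differentiable, strongly monotone $s$ with $h$ above an absolute constant, we show that deterministic methods need order $h$ subproblems per digit on the worst feasible set (Theorem 3.1). We also show that order $1+h$ always suffices (Theorem 5.1). The index never exceeds the dimension or the condition number, and it can be much smaller than both. Our absolute constants are far from optimized.

Section 2 describes the model and section 3 proves the lower bounds. Section 4 applies them to particular methods and mappings. Section 5 presents the method that attains the bound, and section 6 concludes.

## 2 Definitions and assumptions

A convex body is a compact convex set with nonempty interior. Throughout, $U\subset R^m$ is a convex body and $s$ is continuously differentiable on a neighbourhood of $U$. The symmetric part $S(v)$ of the Jacobian $\nabla s(v)$ is positive definite on $U$. The set $\Omega\subset U$ is nonempty, compact and convex, so (1) has a unique solution $v^*$. Norms are Euclidean or spectral.

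A **method** knows $s$ and $U$, but not $\Omega$. At its $k$th call it selects a convex function $g_k:R^m\to R$ and receives a minimizer $u_k$ of $g_k$ over $\Omega$. After $k\ge0$ calls it names an estimate $v^k\in R^m$. Both choices are arbitrary deterministic functions of the answers already received.

A **run** on $\Omega$ is a sequence of valid answers. It is unique if the $g_k$ are strictly convex. A convex function that is continuously differentiable on a known compact convex set containing $\Omega$ is also an admissible query, since the supremum of its tangent planes extends it to $R^m$.

If $T$ has full column rank and $\Omega=v^\circ+T\tilde\Omega$, then (1) is equivalent to the variational inequality on $\tilde\Omega$ with mapping

$$\tilde s(x)=T^Ts(v^\circ+Tx). \tag{4}$$

Convex programs over $\Omega$ become convex programs over $\tilde\Omega$. An invertible $T$ leaves the $\kappa_j$ unchanged, because they are the moduli of the eigenvalues of $S^{-1}K$.

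A random vector is isotropic if it has mean zero and identity covariance. We use the following facts. For (L1)–(L3), see Lovász and Vempala (2007, section 5). Fact (L4) is due to Brascamp and Lieb (1976).

- **(L1)** Marginals of a log-concave density are log-concave.
- **(L2)** An isotropic log-concave real variable $Z$ has density at most $1$. It satisfies $1/e\le P(Z\ge0)\le1-1/e$ and $P(|Z|\ge t)\le e^{1-t}$.
- **(L3)** An isotropic log-concave density on $R^2$ is at least $2^{-16}$ on the disc of radius $1/9$ about the origin.
- **(L4)** A Gaussian distribution with covariance $Q^{-1}$, conditioned on a convex body, has covariance $\Sigma\preceq Q^{-1}$.

By (L2), the support of an isotropic log-concave vector extends at least $1/e$ in every direction. Being closed and convex, it contains the ball of radius $1/e$ about the origin.

## 3 A general lower bound

We construct $\Omega$ while the method runs, in the manner of the resisting oracles of Nemirovski and Yudin (1983). Along a closed curve, the gradient of any smooth objective is somewhere orthogonal to the tangent, whereas an asymmetric mapping need not be. We shall always add such a point to $\Omega$.

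**Proposition 3.1** *Let $P$ be a compact convex set, possibly empty, let $\Gamma$ be a periodic $C^1$ curve, and let $g$ be a finite convex function. There exist $\tau$, a point $u\in P_\tau=\mathrm{Co}(P\cup\{\Gamma(\tau)\})$ and $w\in\partial g(u)$ such that*

$$w^T(z-u)\ge0\ \text{ for all } z\in P_\tau,\qquad w^T\Gamma'(\tau)=0. \tag{5}$$

**Proof.** Case 1: $g$ is differentiable. Minimize $g((1-t)z+t\Gamma(\tau))$ over $z\in P$, $t\in[0,1]$ and $\tau$, taking $t=1$ if $P$ is empty. Let $u$ be the resulting point and let $w=\nabla g(u)$. The inequality in (5) holds because $u$ minimizes $g$ on $P_\tau$.

If $t>0$, differentiation in $\tau$ gives the equality. If $t=0$, then $u$ minimizes $g$ on every $P_\tau$. We may then replace $\tau$ by a minimizer of $w^T\Gamma(\cdot)$.

Case 2: $g$ is general. Apply Case 1 to the Moreau envelope of $g$ with parameter $\epsilon$, obtaining $(\tau_\epsilon,u_\epsilon,w_\epsilon)$. We have $w_\epsilon\in\partial g(u_\epsilon-\epsilon w_\epsilon)$, and $\|w_\epsilon\|$ is at most the norm of any subgradient of $g$ at $u_\epsilon$. With $\tau_\epsilon$ in one period, these triples are bounded. Any limit point as $\epsilon\to0$ has the required properties. □

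**Proposition 3.2** *Let $U\supset X_0\supset X_1\supset\cdots$ be nonempty compact sets. Suppose that call $k$ is answered by the point $u_k$ of Proposition 3.1, applied to $g_k$, to $P=\mathrm{Co}\{p_1,\dots,p_{k-1}\}$ and to a curve in $X_{k-1}$. Denote the selected point of the curve by $p_k$ and the subgradient by $w_k$. Suppose that*

$$w_k^T(v-p_k)\ge0\quad\text{and}\quad s(v)^T(p_k-v)\ge0\qquad\text{for all } v\in X_k. \tag{6}$$

*Take $v^*\in\bigcap_kX_k$, and let $\Omega$ be the closed convex hull of $v^*,p_1,p_2,\dots$ Then the answers form a run on $\Omega$, and $v^*$ solves (1).*

**Proof.** We have $u_k\in\Omega$. By (5), the inequality $w_k^T(z-u_k)\ge0$ holds at $p_1,\dots,p_k$. By (6) it then holds on $X_k$, which contains $v^*$ and all later $p_i$. Hence it holds on $\Omega$, and $u_k$ minimizes $g_k$ there.

The second part of (6) gives $s(v^*)^T(p_k-v^*)\ge0$ for every $k$, which implies (1). □

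It remains to choose the curves so that the sets $X_k$ shrink slowly. Fix the absolute constants

$$r=\frac1{30},\qquad \eta=2^{-18}\pi\Big(\frac{r^2}{16}\Big)^2,\qquad \delta_0=\frac{\eta r^2}{4}.$$

In Propositions 3.3 and 3.4 we work in $R^n$, where $n\ge128$ is even. We assume that, on a closed ball $X_0$,

$$\|\nabla s(v)-J\|\le\delta:=\delta_0/n, \tag{7}$$

where $J$ is orthogonal and skew.

We measure a convex body $X\subset X_0$ by

$$\Phi(X)=\max_{a\in X_0,\ \lambda>0}\ \lambda^{7n/16}\int_X\exp\Big(-\frac\lambda2\|v-a\|^2-\frac{\lambda^2}2\big[s(a)^T(v-a)\big]^2\Big)\,dv. \tag{8}$$

The expression being maximized is at most $\lambda^{7n/16}\mathrm{vol}\,X$, and at most $(2\pi)^{n/2}\lambda^{-n/16}$. The maximum is therefore attained, and any maximizer $(a,\lambda)$ satisfies

$$\lambda^{-1/2}\ge(2\pi)^{-4}\,\Phi(X)^{8/n}. \tag{9}$$

Fix a maximizer, and let $\mu$ be the probability measure on $X$ with density proportional to the integrand. It is log-concave. Denote its mean by $\bar v$ and its covariance by $\Sigma$. Using the same pair $(a,\lambda)$ for a convex body $X'\subset X$ gives

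$$\Phi(X')\ge\mu(X')\,\Phi(X). \tag{10}$$

Multiplying both points and values of $s$ by $\sqrt\lambda$ preserves (6), (7) and ratios of values of $\Phi$. It turns the maximizer into one with $\lambda=1$. We may thus study $\mu$ in that normalization.

**Proposition 3.3** *Assume (7) and $\lambda=1$, and put $b=s(a)$. Then*

$$\Sigma\preceq I,\qquad b^T\Sigma b\le1,\qquad \mathrm{tr}\,\Sigma\le 7n/8,\qquad\|\bar v-a\|\le2.$$

*Moreover, there is a $J$-invariant plane $F$, orthogonal to $s(\bar v)$, which lies in the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1/4$.*

**Proof.** By (L4), $\Sigma\preceq(I+bb^T)^{-1}$. This gives the first two inequalities, and also $\|\Sigma b\|\le1$.

Put $z=v-a$, $d=\bar v-a$ and $L=b^Td$. Stationarity of (8) in $\lambda$ gives $E\|z\|^2+2E(b^Tz)^2=7n/8$, that is,

$$\mathrm{tr}\,\Sigma+\|d\|^2+2b^T\Sigma b+2L^2=7n/8. \tag{11}$$

In particular, $\mathrm{tr}\,\Sigma\le7n/8$ and $|L|\le\sqrt n$.

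Since $\bar v\in X_0$, the direction $d$ is feasible for $a$. Write $M=\nabla s(a)$. The logarithmic derivative of the integral in this direction is nonpositive:

$$E\big[z^Td-(b^Tz)\big((Md)^Tz-b^Td\big)\big]\le0.$$

Using $E[(b^Tz)z]=\Sigma b+Ld$ and (7), we obtain

$$\|d\|^2+L^2\le(Md)^T\Sigma b+L\,d^TMd\le(1+\delta)\|d\|+\delta\sqrt n\,\|d\|^2 .$$

As $\delta\sqrt n\le1/4$, we have $\frac34\|d\|^2+L^2\le\frac54\|d\|$. Hence $\|d\|\le2$ and $L^2\le1$.

Now (11) yields $\mathrm{tr}(I-\Sigma)\le n/8+8\le3n/16$. Since $\Sigma\preceq I$, at most $n/4$ eigenvalues of $\Sigma$ are below $1/4$.

Let $G$ be the intersection of $s(\bar v)^\perp$ with the span of the remaining eigenvectors. Then $\dim G\ge3n/4-1>n/2$, so $G\cap JG$ contains a unit vector $f$. Both $f$ and $Jf$ lie in $G$, and we take $F=\mathrm{span}\{f,Jf\}$. □

**Proposition 3.4** *Assume (7), and let $X\subset X_0$ be a convex body.*

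*1) For every point $\hat v$ there is a convex body $X'\subset X$ with $\Phi(X')\ge\Phi(X)/4$ whose distance from $\hat v$ is at least $\frac18(2\pi)^{-4}\Phi(X)^{8/n}$.*

*2) There is a circle $\Gamma$ in $X$ with the following property. For every $p=\Gamma(\tau)$ and every $w$ orthogonal to $\Gamma'(\tau)$, some convex body $X'\subset X$ satisfies $\Phi(X')\ge\eta\,\Phi(X)$ and*

$$w^T(v-p)\ge0,\qquad s(v)^T(p-v)\ge0\qquad\text{for all }v\in X'.$$

**Proof.** Normalize so that $\lambda=1$, and let $f$ be a unit vector of $F$.

1) The variable $f^Tv$ has variance at least $1/4$, so its density is at most $2$. The slab $|f^T(v-\hat v)|<1/8$ therefore has measure at most $1/2$. One of the two remaining half-spaces has measure at least $1/4$. Intersect $X$ with it, undo the normalization, and apply (9) and (10).

2) Put $q(\tau)=f\cos\tau+Jf\sin\tau$ and $\Gamma=\bar v+rq$, so that $\Gamma'=rJq$. The vector $\xi=\Sigma^{-1/2}(v-\bar v)$ is isotropic, and $\|\Sigma^{-1/2}y\|\le2\|y\|$ for $y\in F$. Since $2r<1/e$, the circle lies in $X$.

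Given $p=\bar v+rq$ and $w\perp Jq$, define the compact convex set

$$X'=\{v\in X:\ w^T(v-p)\ge0,\ \ s(p)^T(v-p)+\delta\|v-p\|^2\le0\}.$$

By (7), $(s(v)-s(p))^T(v-p)\le\delta\|v-p\|^2$. Hence $s(v)^T(p-v)\ge0$ on $X'$. In view of (10), it suffices to show that $\mu(X')\ge\eta$.

Since $s(\bar v)\perp Jq$, (7) and Proposition 3.3 give

$$s(p)^TJq\ge(1-\delta)r\ge \frac r2,\qquad \|\Sigma^{1/2}s(p)\|\le1+(1+\delta)(2+r)\le4. \tag{12}$$

Consider $v_0=p-rJq$. It satisfies

$$w^T(v_0-p)=0,\qquad s(p)^T(v_0-p)\le-r^2/2,$$

and $\xi_0=\Sigma^{-1/2}(v_0-\bar v)$ has norm at most $3r=1/10$.

Let $\Pi$ be the orthogonal projection onto a plane containing $\Sigma^{1/2}w$ and $\Sigma^{1/2}s(p)$. Both $w^T(v-p)$ and $s(p)^T(v-p)$ are affine functions of $\Pi\xi$. Consider the disc of radius $r^2/16$ about $\Pi\xi_0$. The first function is nonnegative on at least half of it. By (12), the second is at most $-r^2/4$ on all of it. The disc lies within distance $1/9$ of the origin, so (L1) and (L3) give

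$$\mu\{w^T(v-p)\ge0,\ s(p)^T(v-p)\le-r^2/4\}\ \ge\ 2^{-16}\,\frac\pi2\Big(\frac{r^2}{16}\Big)^2=2\eta .$$

Finally, $E\|v-p\|^2=\mathrm{tr}\,\Sigma+r^2\le n$. By Markov's inequality,

$$\mu\{\delta\|v-p\|^2>r^2/4\}\le4\delta n/r^2=\eta .$$

Thus $\mu(X')\ge\eta$. □

We now return to a general mapping on $U\subset R^m$.

**Theorem 3.1** *There are absolute constants $h_0$ and $C$ with the following property. Let $s$ satisfy the assumptions of section 2, with $h\ge h_0$. There is $A_1>0$, depending only on $s$ and $U$, such that every method has a run on some compact convex $\Omega\subset U$ for which*

$$\|v^k-v^*\|\ge A_1\exp(-Ck/h)\qquad\text{for all }k\ge0 .$$

**Proof.** Take $h_0=512/\delta_0$. By continuity, there are an interior point $v^\circ$ of $U$ and an index $j$ with $\min\{j,\kappa_j(v^\circ)\}\ge h/2$. Let $n$ be the largest even integer not exceeding $\delta_0h/4$. Then

$$n\ge128,\qquad \delta_0h/8\le n\le j,\qquad 2/\kappa_n(v^\circ)\le\delta_0/n .$$

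By the real normal form of a skew matrix, there are $S(v^\circ)$-orthonormal vectors $e_1,\dots,e_n$ on which the form $K(v^\circ)$ is block diagonal. Its $2\times2$ skew blocks have magnitudes $\kappa_1=\kappa_2,\ \dots,\ \kappa_{n-1}=\kappa_n$. Let $T$ have columns $e_i/\sqrt{\kappa_i}$. The mapping (4) then satisfies

$$\nabla\tilde s(0)=J+\mathrm{Diag}(1/\kappa_i),$$

with $J$ orthogonal and skew. Hence (7) holds on a small ball $X_0$ about $0$ with $v^\circ+TX_0\subset U$.

We use only feasible sets inside $v^\circ+TX_0$ and work in these coordinates. We map each $v^k-v^\circ$ to $R^n$ by a fixed left inverse of $T$. This increases errors by at most a fixed factor.

Suppose that $k$ calls have been answered and $X_k$ has been constructed. Apply part 1 of Proposition 3.4 to $X_k$ and the estimate $v^k$. In the resulting body take the circle of part 2, and answer call $k+1$ by Proposition 3.1. Let $X_{k+1}$ be the body supplied by part 2.

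Then (6) holds and $\Phi(X_k)\ge(\eta/4)^k\Phi(X_0)$. Proposition 3.2 provides a single set $\Omega$ whose solution lies in every $X_{k+1}$. In the new coordinates, the error of $v^k$ is therefore at least

$$\tfrac18(2\pi)^{-4}\,\Phi(X_0)^{8/n}\,(\eta/4)^{8k/n}.$$

The result follows with $C=64\ln(4/\eta)/\delta_0$. □

For small $h$ a qualitative bound remains. Its hypothesis is the failure of the Frobenius integrability condition for the hyperplanes $s(v)^\perp$. The proof uses anisotropic boxes of the kind familiar in sub-Riemannian geometry.

**Theorem 3.2** *Let $s$ satisfy the assumptions of section 2. Suppose that, at an interior point $v^\circ$ of $U$, $s(v^\circ)\ne0$ and the bilinear form $K(v^\circ)$ does not vanish on $s(v^\circ)^\perp$. There are $A_2>0$ and $\rho>0$, depending only on $s$ and $U$, such that every method has a run on some compact convex $\Omega\subset U$ with $\|v^k-v^*\|\ge A_2\rho^k$ for all $k$.*

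**Proof.** Choose coordinates with $S(v^\circ)=I$. For $a$ near $v^\circ$, choose orthonormal vectors $f_1(a),f_2(a)\perp s(a)$, continuous in $a$, with $2\omega:=f_2^TKf_1>0$ at $v^\circ$. Put $q=f_1\cos\tau+f_2\sin\tau$, and let $q'$ be its derivative in $\tau$. On a sufficiently small ball about $v^\circ$ in $U$,

$$q'^T\nabla s(v)\,q\ge\omega\qquad\text{for all }a,\ v\text{ and }\tau. \tag{13}$$

Let $\Lambda\ge1$ be a Lipschitz constant of $s$ on this ball. Put $\theta=1/(4\Lambda)$ and $\epsilon=\min\{\theta,\omega/(16\Lambda)\}$, and define

$$E(a,t)=\{z:\|z\|\le t,\ |s(a)^Tz|\le t^2\},\qquad D(a,t)=a+E(a,t).$$

Since $\theta^2+\Lambda\theta\le1/2$, we have

$$D(a',\theta t)\subset a'+\tfrac12E(a,t)\subset D(a,t)\qquad\text{whenever } a'\in a+\tfrac12E(a,t). \tag{14}$$

We start from a box $D(v^\circ,t_0)$ inside the ball and alternate two operations. In each, $D(a,t)$ denotes the current box.

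*Excluding an estimate.* One of the points $a'=a\pm\frac t2f_1(a)$ is at distance at least $t/2$ from $v^k$. By (14), $D(a',\theta t)$ lies in the current box, and its distance from $v^k$ is at least $t/4$.

*Answering a call.* Use the circle $a+\frac t4q$. Proposition 3.1 gives a point $p$ on it and a vector $w\perp q'$. By (13), $s(p)^Tq'\ge\omega t/4$. Put $a_1=p-\epsilon tq'$. By (14), $D(a_1,\epsilon t)\subset D(a,t)$. For $v\in D(a_1,\epsilon t)$,

$$s(v)^T(p-v)=s(v)^T(p-a_1)+s(v)^T(a_1-v)\ge\epsilon t\Big(\frac{\omega t}4-2\Lambda\epsilon t\Big)-(1+\Lambda)\epsilon^2t^2\ge0 .$$

Let $z$ maximize $w^Tz$ on the symmetric set $E(a_1,\epsilon t)$, and put $a_2=a_1+z/2$. Since $w^T(a_1-p)=0$, we have $w^T(v-p)\ge0$ on $a_2+\frac12E(a_1,\epsilon t)$. By (14), the box $D(a_2,\theta\epsilon t)$ lies in $D(a_1,\epsilon t)$ and satisfies (6).

Each round multiplies $t$ by $\rho=\theta^2\epsilon$. Proposition 3.2 completes the proof. □

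## 4 Various realizations of the lower bound

We first consider the framework of Wu, Florian and Marcotte (1990). Suppose that $\phi(\cdot,v)$ is given on $U$ and is chosen from $s$ and the past answers. Then solving (2) is one call. So is an evaluation of their gap function, which is the negative of the optimal value of (2). So is each linear program of their Algorithm A.

Theorems 3.1 and 3.2 therefore apply to the projection, linearized Jacobi, symmetrized Newton and symmetric quasi-Newton iterations. They also apply to the exact and inexact descent methods with any line search that uses finitely many gap evaluations, each evaluation being counted. They remain valid if $\phi$ and $\alpha$ change at every step and the whole history is used. They do not treat an exact line search as a single free operation.

For affine mappings we obtain a complete alternative.

**Proposition 4.1** *Let $s$ be affine and strongly monotone. If $K=0$ or $m\le2$, two calls suffice to find $v^*$ exactly. Otherwise the conclusion of Theorem 3.2 holds, so no method converges superlinearly on all feasible sets.*

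**Proof.** Case 1: $K=0$. Then $s$ is the gradient of a strictly convex quadratic, and one call suffices. This includes $m=1$.

Case 2: $m=2$. By (4) we may assume $s(v)=(I+\kappa J)v$, where $J$ is the rotation through $\pi/2$. First find the projection $u$ of $0$ onto $\Omega$. If $u=0$, it solves (1).

Otherwise $\Omega$ lies in $U'=\{v\in U:u^T(v-u)\ge0\}$. Near $U'$, the function $G(v)=\ln\|v\|+\kappa\arg v$ has a smooth branch, with $\nabla G=s(v)/\|v\|^2$. For $d\perp s(v)$ we have $d^T\nabla^2G\,d=\|d\|^2/\|v\|^2$. By compactness, $\nabla^2G+t\nabla G\nabla G^T$ is positive definite on $U'$ for large $t$.

Thus $e^{tG}$ is strictly convex on $U'$, and its gradient is a positive multiple of $s$. Its minimizer over $\Omega$ is $v^*$.

Case 3: $K\ne0$ and $m\ge3$. Choose a three-dimensional subspace $W$ on which the form $K$ is nonzero. The kernel of the restricted form is spanned by one vector $z$. Since $s$ is invertible, some interior point of $U$ has $s(v^\circ)^Tz\ne0$. The plane $W\cap s(v^\circ)^\perp$ is complementary to $z$ in $W$, so $K$ is nonzero on it. □

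Two examples illustrate the index. In both, $m$ is even.

1) If $\nabla s=I+\kappa J$ with $J$ orthogonal and skew, then $h=\min\{m,\kappa\}$. Once this number exceeds $h_0$, arbitrary convex subproblems improve on the better of the projection and cutting plane bounds by at most an absolute factor.

2) Let $\nabla s$ be block diagonal with blocks
$$\begin{pmatrix}1&-m/i\\ m/i&1\end{pmatrix},\qquad i=1,\dots,m/2 .$$
The dimension and the condition number are both of order $m$, while $h=\max_i\min\{2i,m/i\}$ is of order $\sqrt m$. The next section shows that $\sqrt m$ is the true order.

## 5 A method that attains the bound

We split the variables into at most $h$ directions of large asymmetry and a remainder whose asymmetry is at most $h$. Nesting a projection method inside a cutting plane method would multiply the two costs. We treat both blocks with one log-concave measure, so that the costs add.

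We begin with a reduction to a nearly affine mapping. With a small step depending only on $s$ and $U$, the projection method is a contraction, uniformly in $\Omega$. A fixed number of calls therefore gives $v^\circ\in U$ and a small ball about it whose intersection $V$ with $U$ contains $v^*$.

Change coordinates by (4) so that $M=\nabla s(v^\circ)=I+K$. By uniform continuity of $\nabla s$, the radius can be fixed in advance so that $s(v)-Mv$ is $\frac18$-Lipschitz on $V$ in the new coordinates. Replace $s$ by

$$s(P_Vv)+M(v-P_Vv),$$

where $P_V$ is the projection onto $V$. Now $s(v)-Mv$ is $\frac18$-Lipschitz on $R^m$, and $v^*$ still satisfies (1).

Write $v=(x,y)$, where the $x$-space is spanned by the singular vectors of $K$ with singular value greater than $h$, and the $y$-space is its orthogonal complement. Both are $K$-invariant. By (3), the $x$-space has dimension $j\le h$. If the $y$-space is trivial, append a coordinate $y$, replacing $\Omega$ by $\Omega\times\{0\}$ and $s$ by $(s,y)$.

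For a set $X$, let $X_x$ and $X_y$ be its two projections. When $j=0$ we set $\mathrm{vol}\,X_x=1$. Put

$$\beta=1+h,\qquad\gamma=\frac1{4\sqrt\beta},\qquad\Lambda=\|\beta I+M^T\| .$$

For any point $z$, one call of the form (2) gives

$$u=\arg\min_{u'\in\Omega}\ s(z)^T(u'-z)+\frac\beta2\|u'-z\|^2,\qquad \nu=(\nu_x,\nu_y)=(\beta I+M^T)(u-z). \tag{15}$$

The vector $\nu$ is the search direction of the projection and contraction methods of He (1994) and Solodov and Tseng (1996). Inequality (17) below is a version of their basic estimate.

**Proposition 5.1** *We have $\|v^*-z\|\le\frac43\|\nu\|$. If $\|\nu\|>\epsilon/2>0$, then every $v$ with $\|v-v^*\|\le\epsilon/(16\Lambda^2)$ satisfies*

$$\nu^T(v-z)\ge\gamma\,\|\nu_y\|\,\|v-z\|. \tag{16}$$

**Proof.** Put $a=u-z$ and $d=v^*-z$. Write $s(v^*)-s(z)=Md+\zeta$, where $\|\zeta\|\le\|d\|/8$. Adding the optimality condition of (15), tested at $v^*$, to (1), tested at $u$, gives $(\beta a-Md-\zeta)^T(d-a)\ge0$. Therefore

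$$\nu^Td\ge\|d\|^2+\beta\|a\|^2-\tfrac18\|d\|(\|d\|+\|a\|)\ge\tfrac34\big(\|d\|^2+\beta\|a\|^2\big). \tag{17}$$

This proves the first assertion.

Under the hypotheses of the second, $\|a\|>\epsilon/(2\Lambda)$, so $\|v-v^*\|\le\|a\|/(8\Lambda)$. Since $\Lambda\ge1$,

$$|\nu^T(v-v^*)|\le\|a\|^2/8,\qquad\|v-z\|^2\le2\|d\|^2+\|a\|^2/32 .$$

Together with (17), these give

$$\nu^T(v-z)\ge\tfrac14\big(\|v-z\|^2+\beta\|a\|^2\big)\ge\tfrac12\sqrt\beta\,\|a\|\,\|v-z\| .$$

Finally, $\|\nu_y\|\le(\beta+1+h)\|a\|=2\beta\|a\|$. □

The method queries centroids, as in the centre of gravity method (Levin, 1965, Newman, 1965). Its analysis compares the current measure with a Gaussian centred at a candidate solution, a device from learning theory (Langford and Shawe-Taylor, 2002, Kakade and Ng, 2004). Let

$$N=\big\lceil4(j+1)\ln16+2(3200/\gamma)^2\big\rceil=O(1+h).$$

**Algorithm B**

**[step 1] [Initialization]** Let $X$ be the ball about $v^\circ$ of radius $R=1+\mathrm{diam}\,V$.

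**[step 2] [New cycle]** Put $\Delta=\mathrm{diam}\,X_y$ and $\sigma=\gamma\Delta/3200$, and choose $y_0\in X_y$. Let $f_0$ be the product of the uniform density on $X_x$ and the Gaussian density with mean $y_0$ and covariance $\sigma^2I$.

**[step 3] [Inner loop]** For $i=1,\dots,N$:

- **[step 3.1] [Subproblem]** Let $z_i=(x_i,y_i)$ be the mean of $f_{i-1}$, and compute $\nu$ from (15) at $z_i$. If $\nu=0$, stop with $v^*=z_i$.
- **[step 3.2] [Weight]** Put $Z(v)=\nu^T(v-z_i)$ and $\tau=\sigma\|\nu_y\|$. Let $\omega$ be the standard deviation of $Z$ under $f_{i-1}$. Set
$$W_i=\begin{cases}\exp\big(Z/(200\tau)\big)&\text{if }\omega\le100\tau\quad\text{(type 1)},\\ \exp\big(10\min\{Z,0\}/\omega\big)&\text{if }\omega>100\tau\quad\text{(type 2)}.\end{cases}$$
- **[step 3.3] [Update]** Put $f_i=W_if_{i-1}\big/\int W_if_{i-1}$.

**[step 4] [Cut]** Let $X'$ be the set of $v\in X$ satisfying the $N$ inequalities (16) of this cycle. Replace $X$ by $X'$ and go to step 2.

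The current estimate is the query point with the smallest $\|\nu\|$ so far.

The inequalities (16) define closed convex sets. By Proposition 5.1, $X$ contains a ball about $v^*$ as long as the algorithm has not stopped. Each $f_i$ is log-concave, with bounded support in $x$ and Gaussian decay in $y$. Thus $\Delta>0$, $0<\omega<\infty$, and all steps are well defined.

**Proposition 5.2** *Every completed cycle satisfies*

$$\mathrm{diam}\,X'_y\le\tfrac12\,\mathrm{diam}\,X_y\qquad\text{or}\qquad\mathrm{vol}\,X'_x\le2^{-(j+1)}\,\mathrm{vol}\,X_x .$$

**Proof.** We first bound the normalizing constants using (L1) and (L2). In a step of type 1,

$$\int W_if_{i-1}\le E\,e^{|Z|/(2\omega)}\le1+\int_0^\infty\tfrac12e^{t/2}e^{1-t}\,dt=1+e<4 .$$

In a step of type 2,

$$\int W_if_{i-1}\le1-\frac1e+\int_0^\infty e^{-10t}\,dt<e^{-0.3}.$$

Fix $v=(x,y)\in X'$, and let $\tilde v=(x,y+\sigma\xi)$ with $\xi$ standard Gaussian. In step $i$, the variable $Z(\tilde v)$ is Gaussian with standard deviation $\tau$. By (16), its mean is at least $\gamma\|\nu_y\|\,\|y-y_i\|\ge0$. Consequently

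$$E\ln W_i(\tilde v)\ge\frac{16\|y-y_i\|}{\Delta}\quad\text{(type 1)},\qquad E\ln W_i(\tilde v)\ge-\frac{10\tau}{\omega\sqrt{2\pi}}\ge-0.04\quad\text{(type 2)}.$$

Let $I_1$ be the set of steps of type 1. Summing over the cycle gives

$$E\ln\frac{f_N(\tilde v)}{f_0(\tilde v)}\ \ge\ \frac{N-|I_1|}4+\sum_{i\in I_1}\Big(\frac{16\|y-y_i\|}\Delta-\ln4\Big). \tag{18}$$

Suppose that $\mathrm{diam}\,X'_y>\Delta/2$. Apply the triangle inequality to two points realizing this diameter. One of them, say $v'=(x',y')\in X'$, satisfies

$$\sum_{i\in I_1}\|y'-y_i\|\ge|I_1|\Delta/4 .$$

Let $Y=\frac78v'+\frac18X'\subset X'$. For $(x,y)\in Y$ we have $\|y-y'\|\le\Delta/8$, so $\sum_{I_1}\|y-y_i\|\ge|I_1|\Delta/8$. Since $2-\ln4>1/4$, the right side of (18) is at least $N/4$ on $Y$.

Let $\varphi_y$ be the Gaussian density with mean $y$ and covariance $\sigma^2I$. For $(x,y)\in Y$, Jensen's inequality gives

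$$\int f_N(x,t)\,dt=E\,\frac{f_N(\tilde v)}{\varphi_y(y+\sigma\xi)}\ \ge\ \frac1{\mathrm{vol}\,X_x}\exp\Big(\frac N4-\frac{\|y-y_0\|^2}{2\sigma^2}\Big)\ \ge\ \frac{16^{j+1}}{\mathrm{vol}\,X_x}.$$

The last step uses $\|y-y_0\|\le\Delta$ and the choice of $N$. Integrate over $x\in Y_x$, a set of volume $8^{-j}\mathrm{vol}\,X'_x$. Since $f_N$ has total mass one, the second alternative follows. □

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $s$ satisfy the assumptions of section 2. There is $A_3$, depending only on $s$ and $U$, such that the preliminary projections followed by Algorithm B satisfy*

$$\|v^k-v^*\|\le A_3\exp\big(-ck/(1+h)\big)$$

*for every nonempty compact convex $\Omega\subset U$ and every $k$.*

**Proof.** Fix $0<\epsilon\le1$ and put $\epsilon'=\epsilon/(16\Lambda^2)$. As long as all calls have $\|\nu\|>\epsilon/2$, the set $X$ contains the ball of radius $\epsilon'$ about $v^*$. During this time, each alternative of Proposition 5.2 can occur at most $\log_2(R/\epsilon')$ times.

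Hence some call has $\|\nu\|\le\epsilon/2$ within

$$N\big(2\log_2(16\Lambda^2R/\epsilon)+1\big)$$

calls. From then on the estimate is within $\epsilon$ of $v^*$, by Proposition 5.1.

The number of preliminary calls, the constants $R$ and $\Lambda$, and the distortion of the change of coordinates are bounded in terms of $s$ and $U$. Since $N\le C'(1+h)$ with $C'$ absolute, the result follows. □

## 6 Conclusion

Let $s$ be continuously differentiable and strongly monotone on $U$, with $h\ge h_0$. Theorems 3.1 and 5.1 show that the optimal deterministic number of convex subproblems for accuracy $\epsilon$, on the worst feasible set, is $\Theta(h\ln(1/\epsilon))$ as $\epsilon\to0$. The implied constants are absolute.

Quadratic subproblems attain this order. The general regularizers of Wu, Florian and Marcotte can therefore improve the optimal asymptotic count by at most an absolute factor. Better use of past answers, on the other hand, improves on both the condition number bound and the dimension bound by an unbounded factor.

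Our count ignores all work other than the subproblems, and Algorithm B requires moments of log-concave densities. The lower bounds do not cover randomized methods, or methods that read an explicit description of $\Omega$. We leave open whether randomization can beat the index, and whether order $h$ can be reached with inexpensive updates.
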